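\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calB}{\mathcal B}
\newcommand{\ns}{\mathbin{\#}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\wmlt}{wmlt}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{\bf Sample Size Thresholds for Graph-constrained Functional Likelihoods with an Unknown Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For partially separable Gaussian functional data with a known graph and a known finite basis, maximum likelihood reduces to covariance selection and needs no more replicates than a scalar graphical model. We study how far this extends when the likelihood is also maximized over the basis. Suppose that the curves fill a space of dimension $k$, that there are $N$ replicates, and that the graph has clique number $\omega$ and degeneracy $d$. If the graph is decomposable, or if $N\ge d+\omega$, the estimator exists with probability zero for $N<k\ns\omega$, with probability one for $N\ge k+\omega-1$, and with probability strictly between zero and one otherwise. Here $k\ns\omega$ is the least target dimension of a nonsingular bilinear map on $\R^k\times\R^\omega$, a number studied in algebraic topology. The criterion for probability one holds whenever $N>d$, and explicit examples show that it can fail at $N=d$. Finally, for finite-rank processes on decomposable graphs of bounded degree, with well-conditioned and separated coefficient covariances, $k+\omega-1$ replicates already give a consistent basis estimate as the number of variables grows. With one replicate fewer, the probability of existence tends to zero if the number of maximum cliques diverges.
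\end{abstract}

\noindent{\it Keywords:} Covariance selection; Functional data analysis; Graphical models; Maximum likelihood threshold; Nonsingular bilinear maps; Partial separability.

\section{Introduction}

A Gaussian graphical model can be fitted from far fewer observations than variables. Its maximum likelihood estimate (MLE) is given by covariance selection \citep{dempster}, and the least sample size at which it exists almost surely is the maximum likelihood threshold $\mlt(\calG)$ of the graph $\calG$. This threshold equals the clique number for decomposable graphs \citep{buhl}. For other graphs it has been studied through algebraic geometry and rigidity theory \citep{uhler,gross,blekherman,bernstein}, and no general formula is known. Thresholds for separable covariances of matrix-valued data were obtained by \citet{drton} and \citet{derksen}.

Small samples are common when each variable is a curve. The partially separable model of \citet{zapata} expands all the curves in one orthonormal basis, with an independent Gaussian coefficient vector for each basis function. \citet{source} connected this model to the graphical Gaussian processes of \citet{ggp}. Their Theorem~2 shows that, when the graph and the $m$ basis functions are known, the MLE applies covariance selection to each of the $m$ coefficient vectors. Thus $\mlt(\calG)$ replicates suffice however large $m$ is. In practice the basis is unknown, and their algorithms plug in pooled functional principal components.

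It is natural to try to remove the known-basis assumption by maximizing the likelihood over the basis as well. Pooled principal components use only the sum of the marginal covariances, and can be inconsistent when the basis is well identified (Section~\ref{sec:many}). For a graph without edges, joint maximization is the common principal components method of \citet{flury}. We ask how many replicates it needs on a general graph. We are not aware of an earlier answer, even for complete graphs.

There are three main results. Write $k$ for the dimension of the space filled by the curves, $\omega$ for the clique number and $d$ for the degeneracy. First, for $N>d$ replicates the MLE exists almost surely if and only if $N\ge k+\omega-1$ (Theorem~\ref{thm:one}). The restriction $N>d$ is the standard sufficient condition in the scalar model, and it cannot be relaxed to $N\ge d$ (Proposition~\ref{prop:sharp}). Second, for perfect graphs, and for all graphs when $N\ge d+\omega$, the MLE exists with positive probability if and only if there is a nonsingular bilinear map $\R^k\times\R^\omega\to\R^N$ (Theorem~\ref{thm:weak}). At $N=k$ this is the condition that the sphere $S^{k-1}$ carry $\omega-1$ linearly independent vector fields. Third, in the finite-rank model on decomposable graphs of bounded degree, under conditioning and separation assumptions, the MLE of the basis is consistent as the number of variables grows with $N$ fixed at $k+\omega-1$ or more (Theorem~\ref{thm:many}).

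The tool that handles non-decomposable graphs is a bound on the dimension of the set of sparse positive semidefinite matrices of a given rank (Lemma~\ref{lem:rank}). For $N>d$ it gives the exact codimension of the set of scalar samples on which covariance selection fails. The result of \citet[Theorem~3.7]{gross} says that this codimension is positive. The proofs are collected in the Appendix.

\section{Functional likelihoods and their thresholds}

Let $\calG$ be a graph on $\{1,\ldots,q\}$ with clique number $\omega$ and chromatic number $\chi$. Its degeneracy $d$ is the least integer for which the vertices can be ordered so that each has at most $d$ later neighbors. We always have $\omega\le\chi\le d+1$, with equality throughout for decomposable graphs. Let $\calK$ be the cone of positive semidefinite $q\times q$ matrices $K$ such that $K_{jj'}=0$ whenever $j$ and $j'$ are distinct and non-adjacent.

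\subsection{Truncated and stretched models}\label{sec:models}

We observe independent and identically distributed matrices $X_1,\ldots,X_N\in\R^{q\times p}$. Row $j$ of $X_i$ is curve $j$ of replicate $i$, recorded at $p$ locations. For a given $m$ with $1\le m\le p$, let
\begin{equation}\label{eq:model}
X_i=\sum_{l=1}^m\theta_{il}\phi_l'+Z_i,\qquad \theta_{il}\sim N_q(0,\Sigma_l),\qquad \Sigma_l^{-1}\in\calK.
\end{equation}
The vectors $\phi_1,\ldots,\phi_m\in\R^p$ are orthonormal, and the $\theta_{il}$ and the rows of $Z_i$ are independent. Both the $\phi_l$ and the $\Sigma_l$ are unknown. We consider two versions, which formalize the models behind Algorithms~1 and~2 of \citet{source}.

In the \emph{truncated model}, $Z_i=0$ and we put $k=m$. The likelihood is the density with respect to Lebesgue measure on the supporting subspace, and is zero for data outside that subspace. If $Nq\ge m$, the observed curves almost surely span the true space $\mathrm{span}(\phi_1,\ldots,\phi_m)$, so only bases of this space have positive likelihood. If $Nq<m$, some direction in this space is orthogonal to all the curves, and Lemma~\ref{lem:crit} below shows that the likelihood is already unbounded over such bases. In either case we may use coordinates in the true space and take $p=m$.

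In the \emph{stretched model}, each row of $Z_i$ is a centered nondegenerate Gaussian vector on the orthogonal complement of $\phi_1,\ldots,\phi_m$, with its own unknown covariance. We put $k=p$. The residual covariances may be unrestricted, or they may all be required to be white, that is, multiples of the identity on the complement. Our results cover both choices.

In both models the data now lie in $(\R^{q\times k})^N$ and have an everywhere positive density. For $\phi\in\R^k$, let $Y(\phi)$ be the $N\times q$ matrix of scores with rows $(X_i\phi)'$, and let $S(\phi)=Y(\phi)'Y(\phi)/N$. Complete the basis to an orthogonal matrix $(\phi_1,\ldots,\phi_m,\Psi)$. Up to a constant, the log-likelihood multiplied by $-2/N$ is
\begin{equation}\label{eq:lik}
\sum_{l=1}^m\big\{\tr(K_lS(\phi_l))-\log\det K_l\big\}
+\sum_{j=1}^q\big\{\tr(\Omega_j\Psi'T_j\Psi)-\log\det\Omega_j\big\}.
\end{equation}
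Here $K_l=\Sigma_l^{-1}$, $T_j$ is the $k\times k$ uncentered sample covariance of curve $j$, and $\Omega_j$ is its residual precision matrix in the coordinates $\Psi$. The second sum is absent when $k=m$.

\begin{definition}
The threshold $\mlt_k(\calG)$ is the least $N$ for which \eqref{eq:lik} attains its infimum almost surely. The weak threshold $\wmlt_k(\calG)$ is the least $N$ for which it does so with positive probability.
\end{definition}

By Lemma~\ref{lem:crit}, these numbers depend on the model only through $k$ and $\calG$. For $k=1$ they are the scalar thresholds of \citet{gross}, so $\mlt_1(\calG)=\mlt(\calG)$.

\subsection{Nonsingular bilinear maps}\label{sec:bilinear}

\begin{definition}
A bilinear map $f:\R^k\times\R^\omega\to\R^N$ is \emph{nonsingular} if $f(\phi,a)\ne0$ whenever $\phi\ne0$ and $a\ne0$. The least $N$ for which such a map exists is denoted by $k\ns\omega$.
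\end{definition}

We recall three facts, all of which can be found in \citet[Section~2]{sumi}, where these maps determine typical ranks of real tensors.
\begin{enumerate}
\item We have $\max(k,\omega)\le k\ns\omega\le k+\omega-1$.
\item The upper bound is attained if and only if the binary expansions of $k-1$ and $\omega-1$ have no digit $1$ in a common position. This is their Proposition~2.4, and rests on work of Hopf, Stiefel and Lam.
\item We have $k\ns\omega=k$ if and only if $\omega\le\rho(k)$. Here $\rho(k)=2^b+8c$ for $k=(2a+1)2^{b+4c}$ with $0\le b\le3$. This combines the Hurwitz--Radon construction with the theorem of \citet{adams} on vector fields on spheres.
\end{enumerate}

\section{Theoretical connections between existence and singular samples}

\subsection{A criterion for existence}

Define the set of \emph{singular samples} and its codimension by
\[
\calB_N=\{Y\in\R^{N\times q}: YK=0\text{ for some nonzero }K\in\calK\},\qquad c_N=Nq-\dim\calB_N.
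\]
This is a semialgebraic cone. It consists of the scalar samples for which the graphical MLE does not exist \citep[Lemma~3.9]{bernstein}. The same argument, applied uniformly over directions, gives the functional criterion.

\begin{lemma}\label{lem:crit}
Consider either model of Section~\ref{sec:models}.
\begin{enumerate}
\item[(a)] The MLE exists if $Y(\phi)\notin\calB_N$ for every $\phi\ne0$, and the data satisfying this condition form an open set. For all other data the likelihood is unbounded.
\item[(b)] Let $\calB\subset\R^{N\times q}$ be a nonempty semialgebraic cone. The event that $Y(\phi)\in\calB$ for some $\phi\ne0$ has probability zero if and only if $\codim\calB\ge k$.
\end{enumerate}
In particular, the MLE exists almost surely if and only if $c_N\ge k$.
\end{lemma}

With a known basis it only matters whether $c_N$ is positive. With an unknown basis the likelihood can search over directions for a singular sample, and we need the value of $c_N$.

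\subsection{The codimension of the singular samples}

Let $\calK_r$ be the set of matrices of rank $r$ in $\calK$. The elements of $\calK_1$ are the matrices $aa'$ with $a\ne0$ supported on a clique. They detect linear dependence within a clique. On a non-decomposable graph, matrices of higher rank can produce further singular samples. The next lemma limits how many such matrices there are.

\begin{lemma}\label{lem:rank}
For every graph and every $1\le r\le q$,
\[
\dim\calK_r\le(r-1)(d+1)+\omega.
\]
Consequently, the set $\calB_{N,r}=\{Y:YK=0\text{ for some }K\in\calK_r\}$ satisfies
\begin{equation}\label{eq:codim}
\codim\calB_{N,r}\ge N-\omega+1+(r-1)(N-d-1).
\end{equation}
\end{lemma}

The proof counts parameters in a Cholesky factor. Each column contributes at most $d+1$ of them. The last column must also cancel whatever the others have left on the non-edges, and this confines its free coordinates to a clique.

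\begin{theorem}\label{thm:codim}
For every graph and every $N\ge1$,
\[
c_N\le\max(0,N-\omega+1)\qquad\text{and}\qquad c_{N+1}\ge\frac{N+1}{N}\,c_N.
\]
If $N>d$, then $c_N=N-\omega+1$.
\end{theorem}

\section{Estimation}

\subsection{Existence with probability one}

\begin{theorem}\label{thm:one}
For every graph and every $k\ge1$,
\[
\max\{\mlt(\calG),\,k+\omega-1\}\ \le\ \mlt_k(\calG)\ \le\ \mlt(\calG)+k-1.
\]
If $N>d$, the MLE exists almost surely if and only if $N\ge k+\omega-1$. In particular,
\begin{equation}\label{eq:formula}
\mlt_k(\calG)=k+\omega-1\qquad\text{whenever }k\ge d+2-\omega,
\end{equation}
which covers every $k$ when $\calG$ is decomposable.
\end{theorem}

Thus the sample size needed for an unknown basis grows with $k$ on every graph. Once $k\ge d+2-\omega$, the graph enters only through its clique number, and the rigidity phenomena that complicate $\mlt(\calG)$ play no part. The following family shows that this range of $k$ is sharp.

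\begin{proposition}\label{prop:sharp}
For $w\ge2$, let $\calH_w$ be the complete graph on $2w$ vertices with a perfect matching removed, so that $\omega=w$ and $d=2w-2$. For $1\le k\le w$,
\[
\mlt_k(\calH_w)=2w-\max\Big\{s\ge1:\binom{s+1}{2}\le w+1-k\Big\}.
\]
\end{proposition}

At $k=w-1=d+1-\omega$ the threshold is $k+\omega$. Hence the criterion of Theorem~\ref{thm:one} fails at $N=d$, for every clique number $\omega\ge2$. Outside the range in \eqref{eq:formula}, the lower bound can miss by an arbitrary amount. Indeed, for $w=\binom{s+1}{2}$ and $k=w-s+1$, both terms in that bound equal $2w-s$, whereas $\mlt_k(\calH_w)\ge2w-\sqrt{2s}$.

\subsection{Existence with positive probability}

Below the threshold the MLE may still exist for some data sets. Whether this happens is decided by the numbers of Section~\ref{sec:bilinear}.

\begin{theorem}\label{thm:weak}
If $N<k\ns\omega$, the likelihood is almost surely unbounded. If $N\ge k\ns\omega$, the MLE exists with positive probability under either of the following conditions:
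\begin{enumerate}
\item[(i)] $\chi=\omega$;
\item[(ii)] $N>d$ and $2N\ge k+d+\omega$.
\end{enumerate}
In particular, $\wmlt_k(\calG)=k\ns\omega$ if $\chi=\omega$ or if $k\ge d+\omega$.
\end{theorem}

Part (i) extends the coloring bound of \citet[Section~5]{gross}. Part (ii) rests on Lemma~\ref{lem:rank} and allows $\chi$ to be much larger than $\omega$. When $N\ge k\ns\omega$ we have $N\ge k$, so (ii) holds as soon as $N\ge d+\omega$. Theorems~\ref{thm:one} and~\ref{thm:weak} therefore give the following classification.

\begin{corollary}\label{cor:three}
Suppose that $\calG$ is decomposable or that $N\ge d+\omega$. The probability that the MLE exists is
\[
\begin{cases}
0 & \text{if } N<k\ns\omega,\\
\text{strictly between $0$ and $1$} & \text{if } k\ns\omega\le N\le k+\omega-2,\\
1 & \text{if } N\ge k+\omega-1.
\end{cases}
\]
The middle range is empty exactly when $k-1$ and $\omega-1$ share no binary digit $1$. At $N=k$, the probability is positive exactly when $\omega\le\rho(k)$.
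\end{corollary}

For example, on the complete graph with $N=k=q$, the MLE has a chance of existing precisely when $q$ is $1$, $2$, $4$ or $8$.

\subsection{Consistency at the threshold for highly multivariate data}\label{sec:many}

An estimator that only just exists need not be accurate. There is a further concern when $q$ is large and $N$ is fixed, since the entries of the $\Sigma_l$ are then incidental parameters in the sense of \citet{neyman}. Nevertheless, for decomposable graphs of bounded degree the basis can be recovered at the threshold itself.

\begin{theorem}\label{thm:many}
Consider the truncated model with $q\to\infty$, and fix $m\ge2$, $N$, $\omega$, $\Delta$ and $\kappa$. Suppose that the graphs are decomposable, with clique number $\omega$ and maximum degree at most $\Delta$, and that the eigenvalues of every true $\Sigma_l$ lie in $[\kappa^{-1},\kappa]$.
\begin{enumerate}
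\item[(a)] If $N\le m+\omega-2$ and the number of cliques of size $\omega$ tends to infinity, then the probability that the MLE exists tends to zero.
\item[(b)] Suppose that $N\ge m+\omega-1$ and that $\|\Sigma_l-\Sigma_{l'}\|_F^2\ge\delta q$ for all $l\ne l'$ and a fixed $\delta>0$. Then the MLE exists almost surely. The largest distance of a maximizing basis from the true basis, up to order and signs, tends to zero in probability.
\end{enumerate}
\end{theorem}

The maximization in (b) is unrestricted and does not use $\kappa$. No gap between the pooled eigenvalues is assumed, and pooled principal components can fail under the same hypotheses. To see this, take $m=2$, $q$ even, $\Sigma_1=\mathrm{diag}(1,2,1,2,\ldots)$ and $\Sigma_2=\mathrm{diag}(2,1,2,1,\ldots)$. In the true basis, the pooled sample covariance is $\frac32I_2+q^{-1/2}\Gamma_q$, where $\Gamma_q$ converges in law to a nondegenerate Gaussian symmetric matrix. Its eigenvectors are those of $\Gamma_q$, so they remain random in the limit.

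\section{Illustrations}

Table~\ref{tab} evaluates Corollary~\ref{cor:three} using the facts in Section~\ref{sec:bilinear}. With clique number $9$, passing from $16$ to $17$ basis functions raises the weak threshold from $16$ to $25$. The last row corresponds to the partially separable simulation of \citet{source}, which generates data from $101$ basis functions on a decomposable graph with $\omega=3$. Fitting all $101$ terms takes three replicates if the basis is known. If it is unknown, there is almost surely no MLE until $N=103$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\omega$ & $k$ & Probability $0$ & Probability in $(0,1)$ & Probability $1$\\
\midrule
2 & 16 & $N\le15$ & $N=16$ & $N\ge17$\\
2 & 17 & $N\le17$ & none & $N\ge18$\\
9 & 16 & $N\le15$ & $16\le N\le23$ & $N\ge24$\\
9 & 17 & $N\le24$ & none & $N\ge25$\\
3 & 101 & $N\le102$ & none & $N\ge103$\\
\bottomrule
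\end{tabular}
\caption{Existence of the MLE with an unknown basis, for decomposable graphs.}\label{tab}
\end{table}

For the stretched model the relevant dimension is the number of locations. With white residuals and a known basis, $\mlt(\calG)$ replicates suffice. With even one unknown basis function $(m=1)$, the likelihood is unbounded on every graph whenever $N<p$. This includes the dimensions of the neuroimaging data in \citet{source}, where $p=184$ and $N\le33$.

\section{Discussion}

Covariance selection in a known basis has a sample size requirement that is free of the number of basis functions. We have shown that no joint maximum likelihood version can keep this property, and have found the exact requirement for decomposable graphs and for all graphs with $k\ge d+2-\omega$. These lower bounds concern global maximization of the unpenalized likelihood. They do not rule out plug-in, penalized or Bayesian estimators at smaller sample sizes.

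Some cases remain open. For general graphs with $k<d+2-\omega$ we have only bounds on $\mlt_k(\calG)$, and this range contains the scalar threshold problem. We have not determined the weak threshold in general when $\chi>\omega$ and $k<d+\omega$. Finally, the proof of Theorem~\ref{thm:many}(b) uses decomposability to make the finite-sample bias of the profile likelihood independent of the basis. We do not know whether consistency at fixed $N$ survives without it.

\appendix

\section{Proof of Lemma~\ref{lem:crit}}

Throughout the Appendix we use the following standard properties of semialgebraic sets and maps \citep{bcr}.
\begin{enumerate}
\item[(D1)] Dimension does not increase under maps, and the dimension of a finite union is the largest dimension of its members. If all nonempty fibers of a map have dimension at most $e$, then the domain has dimension at most $e$ plus that of the image. Equality holds if they all have dimension $e$.
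\item[(D2)] The dimension of a set is the largest dimension of a smooth submanifold contained in it. It is also the largest number of coordinates onto which the set projects with nonempty interior. Sets of positive codimension are Lebesgue null.
\end{enumerate}

\begin{proof}
(a) Put
\[
\eta=\min\{\tr(KS(\phi)):\|\phi\|=1,\ K\in\calK,\ \tr K=1\}.
\]
The minimum is over a fixed compact set, so $\eta$ is continuous in the data. For $K\succeq0$ we have $\tr(KY'Y)=0$ if and only if $YK=0$. The stated condition is therefore equivalent to $\eta>0$, and it is open.

Suppose that $\eta>0$. Taking $K=e_je_j'$ shows that $T_j\succeq\eta I$. Hence \eqref{eq:lik} is at least
\[
\sum_l(\eta\tr K_l-\log\det K_l)+\sum_j(\eta\tr\Omega_j-\log\det\Omega_j).
\]
On a sublevel set, all eigenvalues of the $K_l$ and $\Omega_j$ are thus bounded away from zero and infinity. The orthogonal group is compact, so the infimum is attained.

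If $\eta=0$, choose a unit vector $\phi_1$ and a nonzero $K\in\calK$ with $Y(\phi_1)K=0$. Extend $\phi_1$ to a basis, put $K_1=I+tK$, and fix the other parameters. Then \eqref{eq:lik} tends to $-\infty$ as $t\to\infty$.

(b) Identify the data with $(Y_1,\ldots,Y_k)$, where $Y_l=Y(e_l)$, and put $c=\codim\calB$. For each unit $\phi$, the map from the data to $Y(\phi)$ is linear and surjective. By (D1), the pairs consisting of a unit $\phi$ and data with $Y(\phi)\in\calB$ form a set of dimension $(k-1)+kNq-c$. If $c\ge k$, its projection to the data space is null.

Now let $c\le k-1$. Choose a smooth submanifold $\mathcal M\subset\calB$ of codimension $c$, a point $B_0\in\mathcal M$, and matrices $Y_2^0,\ldots,Y_k^0$ that span the normal space at $B_0$. The map
\[
(B,t_2,\ldots,t_k,Y_2,\ldots,Y_k)\longmapsto\Big(B-\sum_{l\ge2}t_lY_l,\ Y_2,\ldots,Y_k\Big),\qquad B\in\mathcal M,
\]
has surjective derivative at $(B_0,0,\ldots,0,Y_2^0,\ldots,Y_k^0)$. Its image therefore contains a nonempty open set. All data in the image satisfy $Y(\phi)\in\calB$ for $\phi=(1,t_2,\ldots,t_k)'$.
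\end{proof}

\section{Proof of Lemma~\ref{lem:rank}}

\begin{proof}
Order the vertices so that each has at most $d$ later neighbors. Write $K\in\calK_r$ as the Gram matrix of $v_1,\ldots,v_q\in\R^r$. Let $j_1<\cdots<j_r$ be the indices $j$ for which $v_j\notin\mathrm{span}(v_1,\ldots,v_{j-1})$. These indices depend only on $K$ and split $\calK_r$ into finitely many semialgebraic pieces. We work on one piece.

Apply Gram--Schmidt to $v_{j_1},\ldots,v_{j_r}$, and let $a_t(j)$ be the $t$th coordinate of $v_j$ in the resulting basis. Then $K=\sum_{t=1}^ra_ta_t'$, where $a_t(j)=0$ for $j<j_t$ and $a_t(j_t)>0$. In particular,
\begin{equation}\label{eq:chol}
a_t(j_t)a_t(j)=K_{j_tj}-\sum_{s<t}a_s(j_t)a_s(j),\qquad j\ge j_t.
\end{equation}
Let $\pi(K)$ list the entries $K_{j_tj}$ for which $t<r$ and $j$ is either $j_t$ or a later neighbor of $j_t$. There are at most $(r-1)(d+1)$ of these. The other entries $K_{j_tj}$ with $t<r$ and $j\ge j_t$ are zero. By \eqref{eq:chol} and induction on $t$, the list $\pi(K)$ determines $a_1,\ldots,a_{r-1}$.

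On a fiber of $\pi$ we thus have $K=K^0+aa'$ with $K^0$ fixed, where $a=a_r$ belongs to
\[
A=\{a\in\R^q: a(j)a(j')=-K^0_{jj'}\text{ for all distinct non-adjacent }j,j'\}.
\]
By (D2), $A$ projects with nonempty interior onto some set of $\dim A$ coordinates. This set cannot contain a non-adjacent pair, since the product of those two coordinates is constant on $A$. It is therefore a clique, and $\dim A\le\omega$. The bound on $\dim\calK_r$ follows from (D1).

In the definition of $\calB_{N,r}$ we may require $\tr K=1$, which lowers the dimension of $\calK_r$ by one. For each $K\in\calK_r$, the solutions of $YK=0$ form a space of dimension $N(q-r)$. By (D1),
\begin{equation}\label{eq:count}
\codim\calB_{N,r}\ge Nr-\dim\calK_r+1.
\end{equation}
Substituting the bound on $\dim\calK_r$ gives \eqref{eq:codim}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:codim} and~\ref{thm:one}}

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
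The set $\calB_N$ contains every matrix whose columns on a fixed clique of size $\omega$ are linearly dependent. These matrices have codimension $\max(0,N-\omega+1)$, which proves the first inequality. If $N>d$, then $N\ge\omega$ and the right side of \eqref{eq:codim} is at least $N-\omega+1$ for all $r$. Since $\calB_N=\bigcup_r\calB_{N,r}$, we get $c_N=N-\omega+1$.

The second inequality is an analogue for dimension of the entropy inequality of \citet{han}. By (D2), we can mark $c_{N+1}$ positions of an $(N+1)\times q$ matrix so that $\calB_{N+1}$ projects with nonempty interior onto the unmarked positions. Some row contains at least $c_{N+1}/(N+1)$ marks. Deleting that row maps $\calB_{N+1}$ into $\calB_N$. Hence $\calB_N$ projects with nonempty interior onto the remaining unmarked positions, and $c_N\le Nc_{N+1}/(N+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:crit}, $\mlt_k(\calG)=\min\{N:c_N\ge k\}$. The inequality $c_N\ge k$ implies both $c_N\ge1$ and $N\ge k+\omega-1$, which gives the lower bound. If $c_N\ge1$, then $c_{N+1}\ge c_N+1$ by Theorem~\ref{thm:codim} and integrality. Iterating from $N=\mlt(\calG)$ gives the upper bound. The remaining assertions follow from $c_N=N-\omega+1$ for $N>d$.
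\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Put $N=2w-s$ with $1\le s<2w$, and $b=\binom{s+1}{2}-1$. By Lemma~\ref{lem:crit}, it suffices to show that
\[
c_N=\max(0,w-b).
\]
The case $s=1$ is Theorem~\ref{thm:codim}, so let $s\ge2$.

Every $K\in\calK_r$ equals $VV'$ for a $2w\times r$ matrix $V$ of rank $r$ whose rows are orthogonal along the removed matching. These matrices $V$ form a set of dimension at most $w(2r-1)$, and the fibers of $V\mapsto VV'$ have dimension $\binom r2$. Thus $\dim\calK_r\le w(2r-1)-\binom r2$, and \eqref{eq:count} gives
\[
\codim\calB_{N,r}\ge w+1+\binom r2-sr=w-b+\frac{(r-s)(r-s-1)}{2}\ge w-b.
\]

For the reverse inequality put $n=\min(w,b)$. The matrices $uv'+vu'$ with orthogonal $u,v\in\R^s$ span the $b$-dimensional space of traceless symmetric matrices: use the pairs $(e_i,e_j)$ and $(e_i+e_j,e_i-e_j)$. Choose $w$ orthogonal pairs of nonzero vectors $(u_t,v_t)$ such that the first $n$ pairs give linearly independent matrices. Stack the vectors as the rows of a $2w\times s$ matrix $U$, with the pairs placed along the removed matching.

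Now let $U$ vary near this starting point. Let $M$ be the orthogonal projection of $I_s$ onto the space of symmetric solutions of $u_t'Mv_t=0$, $t\le n$. It depends smoothly on the first $n$ pairs and equals $I_s$ at the starting point, so it is positive definite nearby. Each remaining equation $u_t'Mv_t=0$, $t>n$, has nonzero gradient in $v_t$, and $v_t$ occurs in no other equation. These equations therefore define a manifold of matrices $U$ of codimension $w-n$.

This manifold contains a nonempty open piece on which $U$ has rank $s$. If $n=w$, that is because the manifold is open. If $n=b$, the starting vectors already span $\R^s$, since the traceless symmetric matrices have no common null vector. On this piece, $UMU'$ belongs to $\calK$ and has the same range as $U$.

Let $\mathcal R$ be the set of $s$-dimensional subspaces that are ranges of elements of $\calK$. On matrices of full rank, the maps $U\mapsto\mathrm{range}(U)$ and $Y\mapsto\ker Y$ are onto the Grassmannian and have fibers of constant dimension. By (D1), taking preimages under them preserves codimension. So $\mathcal R$ has codimension at most $w-n$, and so does $\{Y:\ker Y\in\mathcal R\}\subset\calB_N$.
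\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Consider the bilinear map $(\phi,a)\mapsto Y(\phi)a$, where $a$ is supported on a fixed clique of size $\omega$. If $N<k\ns\omega$, it vanishes at some $\phi\ne0$ and $a\ne0$. Since $aa'\in\calK$, the likelihood is unbounded by Lemma~\ref{lem:crit}(a).

Now let $N\ge k\ns\omega$, and take a nonsingular map $f:\R^k\times\R^\omega\to\R^N$. Any vectors $u_1,\ldots,u_q\in\R^\omega$ define a data set through
\begin{equation}\label{eq:data}
Y(\phi)=\big(f(\phi,u_1),\ldots,f(\phi,u_q)\big).
\end{equation}
For $\phi\ne0$, the equation $Y(\phi)a=0$ is then equivalent to $\sum_ja(j)u_j=0$.

Under (i), take a proper coloring $\gamma$ with $\omega$ colors and put $u_j=e_{\gamma(j)}$. Suppose that $Y(\phi)K=0$ with $\phi\ne0$ and $K\in\calK$. Then column $j$ of $K$ sums to zero over each color class. Over the class of $j$ this sum is $K_{jj}$. Hence $K$ has zero diagonal, so $K=0$. By Lemma~\ref{lem:crit}(a), the MLE exists on a neighborhood of these data.

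Under (ii), put $u_j=(1,j,\ldots,j^{\omega-1})'$. Any $\omega$ of these vectors are linearly independent. So the data \eqref{eq:data} satisfy $Y(\phi)a\ne0$ for every unit $\phi$ and every unit $a$ supported on a clique. By compactness, the same holds on an open neighborhood of these data. There, $Y(\phi)$ avoids $\calB_{N,1}$ for all $\phi\ne0$. For $r\ge2$, condition (ii) and \eqref{eq:codim} give
\[
\codim\calB_{N,r}\ge2N-d-\omega\ge k.
\]
By Lemma~\ref{lem:crit}(b), almost all data in the neighborhood avoid these sets as well, and for such data the MLE exists.

Finally, if $k\ge d+\omega$, then (ii) holds at $N=k\ns\omega$ because $k\ns\omega\ge k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}

Choose coordinates in which the true basis is $e_1,\ldots,e_m$. The matrices $Y_l=Y(e_l)$ are independent, with independent $N_q(0,\Sigma_l)$ rows. The letter $C$ denotes constants that depend only on $m$, $N$, $\omega$, $\Delta$ and $\kappa$.

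\begin{proof}[Proof of (a)]
Since the degrees are bounded, there are $n_q\to\infty$ disjoint cliques of size $\omega$. The data on each form an $N\times\omega\times m$ array. Let $\mathcal S$ be the set of arrays that define singular bilinear maps. It has positive Lebesgue measure, by Lemma~\ref{lem:crit}(a) and Theorem~\ref{thm:one} for the complete graph on $\omega$ vertices. The MLE fails to exist if any of the $n_q$ arrays lies in $\mathcal S$.

We may write $Y_l=Y_l^0+\kappa^{-1/2}W_l$, where $Y_l^0$ has rows with covariance $\Sigma_l-\kappa^{-1}I$, and $W_l$ is an independent standard Gaussian matrix. Given the $Y_l^0$, the arrays are independent. An array with conditional mean $x$ lies in $\mathcal S$ with a probability that is positive and continuous in $x$. This probability is therefore at least some $\alpha_M>0$ when $\|x\|_F\le M$. By Markov's inequality, at least half of the conditional means have norm at most $M$, except on an event of probability at most $C/M$. The MLE thus exists with probability at most
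\[
C/M+(1-\alpha_M)^{n_q/2}.
\]
Let $q\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Existence follows from Theorem~\ref{thm:one}. Number the vertices so that the earlier neighbors $P_j$ of each vertex $j$ form a clique, and put $F_j=P_j\cup\{j\}$. The graphical model is parametrized by unrestricted regressions of each variable $j$ on $P_j$, with independent errors \citep{lauritzen}. Let $R_j(\phi)$ be the residual sum of squares of that regression for the sample $Y(\phi)$. Profiling out the $\Sigma_l$ shows that every maximizing basis minimizes $\sum_lh(\phi_l)$, where
\[
h(\phi)=\frac1q\sum_{j=1}^q\log R_j(\phi),\qquad\|\phi\|=1.
\]

\emph{Step 1: the mean identifies the basis.} The rows of $Y(\phi)$ have covariance $\Sigma(\phi)=\sum_a\lambda_a\Sigma_a$, where $\lambda_a=\phi(a)^2$. Let $\sigma_j^2(\phi)$ be the conditional variance of variable $j$ given $P_j$ under this covariance. Then $R_j(\phi)/\sigma_j^2(\phi)$ is chi-squared with $N-|P_j|\ge1$ degrees of freedom. For a number $\beta_q$ that does not depend on $\phi$, we obtain
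\[
\E h(\phi)=\beta_q+\frac1q\sum_j\log\sigma_j^2(\phi)\ \ge\ \beta_q+\frac1q\log\det\Sigma(\phi).
\]
The inequality holds because conditioning on all earlier variables can only decrease a variance. It is an equality at $\phi=e_a$, since $\Sigma_a$ conforms to the graph.

On positive definite matrices with eigenvalues at most $\kappa$, the second derivative of $\log\det$ in a direction $H$ is at most $-\kappa^{-2}\|H\|_F^2$. Therefore
\begin{align*}
\log\det\Sigma(\phi)-\sum_a\lambda_a\log\det\Sigma_a
&\ge\frac1{2\kappa^2}\sum_{a<b}\lambda_a\lambda_b\|\Sigma_a-\Sigma_b\|_F^2\\
&\ge\frac{\delta q}{4\kappa^2}\Big(1-\sum_a\lambda_a^2\Big).
\end{align*}
Sum this over an orthonormal basis $\phi_1,\ldots,\phi_m$, using $\sum_l\phi_l(a)^2=1$. We get
\begin{equation}\label{eq:gap}
\sum_l\E h(\phi_l)-\sum_l\E h(e_l)\ \ge\ \frac{\delta}{4\kappa^2}\Big(m-\sum_{a,l}\phi_l(a)^4\Big).
\end{equation}

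\emph{Step 2: removing the logarithmic singularities.} Write $Y_F$ for the columns of $Y$ indexed by $F$. For $\epsilon\ge0$, put $g_\epsilon(Y)=\log\det(Y'Y+\epsilon^2I)$, with value zero if $Y$ has no columns, and define
\[
h_\epsilon(\phi)=\frac1q\sum_j\big\{g_\epsilon(Y_{F_j}(\phi))-g_\epsilon(Y_{P_j}(\phi))\big\}.
\]
Then $h_0=h$. Let $\tau_j$ be the minimum of $\|Y_{F_j}(\phi)a\|$ over unit vectors $\phi$ and $a$. All singular values of $Y_{F_j}(\phi)$ and $Y_{P_j}(\phi)$ are at least $\tau_j$, so
\begin{equation}\label{eq:reg}
\sup_\phi|h(\phi)-h_\epsilon(\phi)|\le\frac\omega q\sum_j\log(1+\epsilon^2/\tau_j^2).
\end{equation}

Let $0<t\le1$ and $M=t^{-1/N}$. The data array on $F_j$ has Frobenius norm at most $M$, except with probability at most $C/M$. Take nets of mesh $t/M$ on the unit spheres of $\phi$ and of $a$. The number of pairs of net points is at most
\[
C(M/t)^{m+\omega-2}\le C(M/t)^{N-1},
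\]
where we have used $N\ge m+\omega-1$. If the norm bound holds and $\tau_j\le t$, then $\|Y_{F_j}(\phi)a\|\le3t$ for one of these pairs. For a fixed pair this has probability at most $Ct^N$, because the $N$ coordinates are independent Gaussian variables with variance at least $\kappa^{-1}$. Hence
\[
\Pr(\tau_j\le t)\le C/M+CM^{N-1}t\le Ct^{1/N}.
\]
It follows that $\E\tau_j^{-1/(2N)}\le C$. Since $\log(1+x^2)\le Cx^{1/(2N)}$ for $x\ge0$, \eqref{eq:reg} gives
\begin{equation}\label{eq:regmean}
\E\sup_\phi|h(\phi)-h_\epsilon(\phi)|\le C\epsilon^{1/(2N)},
\end{equation}
uniformly in $q$.

\emph{Step 3: uniform convergence.} Fix $\epsilon>0$. The gradient $2Y(Y'Y+\epsilon^2I)^{-1}$ of $g_\epsilon$ has operator norm at most $1/\epsilon$. Each vertex lies in at most $\Delta+1$ of the sets $F_j$. By the Cauchy--Schwarz inequality, $h_\epsilon(\phi)$ is a function of $Y(\phi)$ with Lipschitz constant at most $C/(\epsilon\sqrt q)$ in Frobenius norm. The Gaussian Poincar\'e inequality gives
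\[
\mathrm{Var}\,h_\epsilon(\phi)\le C/(\epsilon^2q)\qquad\text{for each unit }\phi.
\]
Moreover, $h_\epsilon$ is Lipschitz in $\phi$ with constant at most $C\epsilon^{-1}(q^{-1}\sum_l\|Y_l\|_F^2)^{1/2}$, whose mean is at most $C/\epsilon$. Applying the variance bound on a finite net, and then refining the net, yields $\E\sup_\phi|h_\epsilon-\E h_\epsilon|\to0$. Combining this with \eqref{eq:regmean} and letting $\epsilon\to0$, we obtain $\E\sup_\phi|h-\E h|\to0$.

Every maximizing basis satisfies $\sum_lh(\hat\phi_l)\le\sum_lh(e_l)$. By \eqref{eq:gap},
\[
\frac{\delta}{4\kappa^2}\Big(m-\sum_{a,l}\hat\phi_l(a)^4\Big)\le2m\sup_\phi|h(\phi)-\E h(\phi)|,
\]
and the right side tends to zero in probability. The left side is a continuous nonnegative function on the compact group of orthogonal matrices, and it vanishes only at signed permutation matrices. This proves the claim.
\end{proof}

\end{document}
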